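# Honest Inference Under Non-Stationary Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider price experiments in a queue whose demand may vary arbitrarily over time. Each customer arriving in $[0,T]$ is quoted $p+\zeta$ or $p-\zeta$ at random, and the goal is a confidence interval for the price gradient of throughput. Estimators built on a stationary queueing model are precise, but fluctuations in demand can bias them, and small fluctuations cannot be detected. We determine the exact asymptotic cost of protecting against all such fluctuations. If $\sqrt T\zeta^2\to0$, the cost is zero: a single interval is valid in every environment and has the efficient length when demand is stationary, periodic or slowly drifting. Otherwise, the best attainable variance is larger by an explicit amount, and a second-order estimator attains it. Both procedures use the customers who decline to join. Without records of these customers, no estimator uniformly achieves the usual rate $1/(\sqrt T\zeta)$, even when traffic is confined to a shrinking neighborhood of stationarity.

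## 1 Introduction

When a service system admits a customer, later customers face a longer queue and may behave differently. A randomized price experiment in such a system therefore suffers from interference. Li, Johari, Kuang and Wager (2023), henceforth LJKW, show that a queueing model can correct for it. Their weighted direct effect (WDE) estimator measures how price affects demand at each queue length, and combines these effects using weights computed from the model.

The weights rely on stationarity. When demand varies, LJKW apply the estimator within windows of time, and suggest choosing the window length after inspecting the traffic data. However, traffic that looks stable need not be stable. This raises the question we study: *can the data from a congestion experiment certify that it was stationary enough for a model-based confidence interval to be trusted? If not, how much longer must the interval be?*

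### 1.1 Overview of Main Results

We call an interval *honest* if it has the nominal asymptotic coverage uniformly over bounded arrival rates with arbitrary dependence on time. We ask how short an honest interval can be when traffic happens to be well behaved. Write $n=T\zeta^2$ for the effective sample size. The optimal half-length is $z_{\alpha/2}\sigma/\sqrt n$, where

$$
\sigma^2=\begin{cases}\sigma_1^2 & \text{if } \sqrt T\zeta^2\to0,\\ \sigma_2^2>\sigma_1^2 & \text{otherwise.}\end{cases}
$$

Both variances are explicit (Theorems 1–3). The first is the bound for an analyst who knows all arrival rates at price $p$ in advance. In a stationary queue it is smaller than the WDE variance.

The intuition for the threshold is as follows. The weights depend on a smoothed version of the traffic, and fluctuations in this smoothed version become detectable at amplitude $T^{-1/4}$. Hidden fluctuations can therefore cause a bias of order at most $T^{-1/4}$. This is negligible relative to the standard error $1/(\sqrt T\zeta)$ exactly when $\sqrt T\zeta^2\to0$. LJKW impose this same condition for an unrelated reason, namely to control finite-difference error.

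Our procedures use the customers who balk, i.e., who take the outside option. They do not move the queue, so they provide a clean probe of the environment. Theorem 4 shows that discarding them, as the WDE estimator does, makes it impossible to attain the rate $n^{-1/2}$ uniformly.

### 1.2 Literature Review

**Experiments in Dynamic Systems.** Glynn, Johari and Rasouli (2020) and Farias et al. (2022) study stationary Markovian systems. Lai and Wager (2026) estimate policy gradients from many independent trajectories. For a single non-stationary trajectory, LJKW prove that a truncated, windowed WDE estimator is consistent when the environment consists of long stationary stretches.

Two papers allow arbitrary non-stationarity and do not require an observed state. Hu and Wager (2022) obtain errors of order $\sqrt{\log T/T}$ from switchbacks. Johari, Peng and Xing (2025) bound the bias and variance of a truncated policy gradient estimator, and prove a central limit theorem for fixed truncation. We use their estimator as a fallback. Relative to this work, we obtain uniform coverage for the gradient itself, together with upper and lower bounds on length that match in the constant. Bodas, Mandjes and Ravner (2023) study parametric inference with time-varying arrivals and unobserved balking.

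**Honest and Adaptive Inference.** Honest intervals for linear functionals typically cannot adapt to a favorable submodel (Low, 1997; Armstrong and Kolesár, 2018). The $T^{-1/4}$ detection boundary is classical (Ingster and Suslina, 2003), as is the use of estimated squared distances to build confidence sets (Li, 1989; Robins and van der Vaart, 2006).

Closest in spirit to our test is the work of Liu, Mukherjee and Robins (2020), who use U-statistics to detect bias in Wald intervals. In their setting the data can refute validity but cannot certify it. Here certification is possible because the queue smooths its environment. Our second-order correction follows the idea of Robins et al. (2008), and our lower bound adapts the correlated-sign priors of Robins et al. (2009).

## 2 A Queueing Model with Time-Varying Demand

A single server works at a known exponential rate $\mu$. The queue length $X_t$ lies in $\{0,\dots,K\}$, with $K$ fixed and an arbitrary initial distribution. Customers arrive on $[0,T]$, $T\in\mathbb N$, as a Poisson process of rate $\Lambda(t)$. A customer who sees length $k$ and price $p'$ joins with probability $\lambda_k(t,p')/\Lambda(t)$, and otherwise balks. We have $\lambda_K=0$. Unless stated otherwise, $k$ and $l$ range over $0,\dots,K-1$.

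**Assumption 1 (Environments).** The rates belong to the class $\mathcal E(M)$, where $M$ is known. That is, they are measurable in $t$, and for $|p'-p|\le1$ and $j=1,2,3$,
$$
M^{-1}\le\lambda_k(t,p')\le\Lambda(t)-M^{-1},\qquad \Lambda(t)\le M,\qquad |\partial_{p'}^j\lambda_k(t,p')|\le M .
$$

The environment may change with $T$. Let $V_T(p)$ be the expected number of admissions per unit time when everyone is quoted $p$. Our target is $V_T'(p)$.

Customer $i$ arrives at time $t_i$, sees length $k_i$, and is quoted $p+\zeta\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. Let $Y_i$ indicate joining. We observe the queue path and $(t_i,k_i,\varepsilon_i,Y_i)$ for all customers. The *blinded data* $\mathcal B$ consist of everything except the signs.

**Assumption 2 (Perturbation size).** As $T\to\infty$, $n=T\zeta^2\to\infty$ and $T\zeta^6\to0$.

### 2.1 Two representations of the gradient

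Define
$$
\lambda_k(t)=\frac{\lambda_k(t,p+\zeta)+\lambda_k(t,p-\zeta)}2,\qquad d_k(t)=\frac{\lambda_k(t,p+\zeta)-\lambda_k(t,p-\zeta)}{2\zeta},
$$
and put $q_k=\lambda_k/\Lambda$ and $v_k=\lambda_k(1-q_k)$. The blinded data are governed by the *profile* $\theta=(\Lambda,\lambda_0,\dots,\lambda_{K-1})$. A profile is a function of time with values in the polytope $\Theta$ defined by the first two constraints of Assumption 1.

Let $\pi_k(t)=\mathbb P[X_t=k]$, and let $P_{kl}(t,s)$ denote the transition probabilities. Let $\mathcal V_k(t)$ be the expected number of admissions in $(t,T]$ given $X_t=k$. The net value of an admission is
$$
h_k(t)=1+\mathcal V_{k+1}(t)-\mathcal V_k(t).
$$
The usual policy gradient formula (Marbach and Tsitsiklis, 2001; see Lemma 2) gives
$$
V_T'(p)=\tau(\theta,d)+O(\zeta^2),\qquad \tau(\theta,d)=\frac1T\int_0^T\sum_k\pi_kd_kh_k\,dt. \tag{1}
$$

There are two useful ways to write $\tau$ as $\mathbb E[\sum_i\varepsilon_iW_i]/(T\zeta)$. The first uses the weights
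$$
W_i^{(1)}(\theta)=\big(Y_i-q_{k_i}(t_i)\big)\,h_{k_i}(t_i).
$$
The second corrects $h$ using what happens after customer $i$ arrives. For $s>t$, let
$$
\Delta_{kl}=P_{k+1,l}(t,s)-P_{kl}(t,s),\qquad R_{kl}=(1-q_k(t))P_{k+1,l}(t,s)+q_k(t)P_{kl}(t,s),
$$
$$
a_{kl}(t,s)=h_l(s)\,\Delta_{kl}/R_{kl},\qquad b_k(t,s)=\sum_l\Delta_{kl}\,q_l(s)h_l(s),
$$
and set
$$
\begin{aligned}
W_i^{(2)}(\theta)=\big(Y_i-q_{k_i}(t_i)\big)\Big[h_{k_i}(t_i)&+\sum_{j>i}a_{k_ik_j}(t_i,t_j)\big(Y_j-q_{k_j}(t_j)\big)\\
&+\sum_{j>i}b_{k_i}(t_i,t_j)-\int_{t_i}^Tb_{k_i}(t_i,s)\Lambda(s)\,ds\Big].
\end{aligned}\tag{2}
$$
For a customer who finds the queue full, $Y-q_K=0$, and any term containing this factor is zero. The associated variances are
$$
\sigma_1^2=\frac1T\int_0^T\sum_k\pi_kv_kh_k^2\,dt,
$$
$$
\sigma_2^2=\sigma_1^2+\frac1T\int_0^T\sum_k\pi_k(t)v_k(t)\int_t^T\Big[\sum_l v_l(s)h_l(s)^2\frac{\Delta_{kl}^2}{R_{kl}}+\Lambda(s)b_k^2\Big]ds\,dt. \tag{3}
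$$
By Lemma 1, both $\sigma_1^2$ and $\sigma_2^2-\sigma_1^2$ are bounded above and away from zero.

### 2.2 Fitting and testing the traffic

We call each $[j,j+1)$ a *period*. Fix a cycle length $L\in\mathbb N$, such as the number of half-hours in a week.

**Definition 1.** A sequence of environments is *regular* if
$$
(\Lambda(t),\lambda_0(t,p),\dots,\lambda_{K-1}(t,p))=f_{\lfloor t\rfloor \bmod L}(t),
$$
where $f_0,\dots,f_{L-1}$ have total variation on $[0,T]$ bounded in $T$.

This covers stationary traffic, boundedly many change points at unknown times, and a periodic schedule multiplied by a monotone trend. Price sensitivity may still vary arbitrarily.

For each order $\nu\in\{1,2\}$, put $\rho=T^{-1/(\nu+1)}$ and proceed as follows.

*Fit.* Divide time into windows of $\lceil T\rho\rceil$ periods. A *stratum* $g$ consists of the periods in one window with a given residue modulo $L$, and $|g|$ is its total length. On each stratum, estimate $\Lambda$ by arrivals divided by $|g|$, and $\lambda_k$ by admissions at length $k$ divided by time at length $k$, with $0/0=0$. Project onto $\Theta$ to obtain a profile $\hat\theta$. Set
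$$
\hat\tau_\nu=\frac1{T\zeta}\sum_i\varepsilon_iW_i^{(\nu)}(\hat\theta),\qquad \hat\sigma_\nu^2=\frac1T\sum_iW_i^{(\nu)}(\hat\theta)^2.
$$

*Test.* The balking rates are $\beta_k=\Lambda-\lambda_k$ for $0\le k\le K$. At level $j$, divide time into dyadic cells $I$ of length $2^{-j}$. Let $N_I$ count the balkers in $I$, and let $E_{Ik}$ indicate that $X=k$ throughout $I$. Define the overdispersion statistic
$$
U_j(\hat\theta)=\frac1T\sum_I\sum_{k=0}^KE_{Ik}\frac{(N_I-|I|\hat\beta_k)^2-N_I}{|I|},
$$
where $\hat\beta_k$ is the fitted rate on $I$. With $J=\lceil\frac13\log_2T\rceil$, put
$$
U=\sum_{j=0}^J2^{-j}U_j(\hat\theta)\quad(\nu=1),\qquad U=U_J(\hat\theta)\quad(\nu=2).
$$

*Report.* If $U\le(\rho\,n^{-1/\nu})^{1/2}$, report
$$
\mathcal C^{(\nu)}_T=\hat\tau_\nu\pm z_{\alpha/2}\,\hat\sigma_\nu/\sqrt n,
$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Otherwise, report the fallback $\mathcal C_T^{(\nu)}=\hat\tau_0\pm(\log T)^3/\sqrt n$. Here $\hat\tau_0=\sum_i\varepsilon_iW_i^{(0)}/(T\zeta)$, and $W_i^{(0)}$ counts the observed admissions in $[t_i,t_i+\log^2T]$.

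## 3 Asymptotic Behavior under Non-Stationarity

A sequence of intervals $\mathcal C_T$ is *honest* if
$$
\liminf_{T\to\infty}\ \inf_{\mathcal E(M)}\ \mathbb P\big[V_T'(p)\in\mathcal C_T\big]\ge1-\alpha .
$$

**Theorem 1 (Small perturbations).** *Under Assumptions 1–2, suppose that $\sqrt T\zeta^2\to0$. Then $\mathcal C_T^{(1)}$ is honest. Along every regular sequence of environments,*
$$
\frac{\sqrt n\,(\hat\tau_1-V_T'(p))}{\sigma_1}\Rightarrow\mathcal N(0,1),\qquad \frac{\sqrt n\,|\mathcal C_T^{(1)}|}{2\sigma_1}\xrightarrow{p}z_{\alpha/2}.
$$

**Theorem 2 (General perturbations).** *Under Assumptions 1–2 alone, the same conclusions hold for $\mathcal C_T^{(2)}$, $\hat\tau_2$ and $\sigma_2$.*

Each interval is optimal in its regime.

**Theorem 3 (Lower bound).** *Under Assumption 2, let $\nu=1$ if $\sqrt T\zeta^2\to0$, and $\nu=2$ otherwise. Let $\mathcal C_T$ be honest. If*
$$
\mathbb P\big[\sqrt n\,|\mathcal C_T|\le2w\sigma_\nu\big]\to1
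$$
*along some sequence of environments in $\mathcal E(M_0)$, where $M_0<M$, then $w\ge z_{\alpha/2}$. For $\nu=1$, this remains true if $\Lambda(\cdot)$ and the $\lambda_k(\cdot,p)$ are known.*

In particular, when $\sqrt T\zeta^2\not\to0$, the larger variance must be paid even if the true system is exactly stationary.

**Remark 1 (Scope).** Our criterion is a bound on length that holds with probability tending to one. Other criteria, such as expected length, may give different constants. In irregular environments our intervals remain valid, but we do not claim that they are shortest.

### 3.1 Some illustrations of the variances

**Stationary queues.** Let $\pi$ be the steady-state distribution and $S_k=\sum_{j=k}^K\pi_j$. Far from the horizon, $h_k$ tends to the WDE weight $\pi_0S_{k+1}/\pi_{k+1}$. Hence
$$
\sigma_1^2\to\mu\pi_0^2\sum_{k=1}^K(1-q_{k-1})\frac{S_k^2}{\pi_k}.
$$
The variance $\sigma^2_{\rm WDE}$ of LJKW is the same sum without the factors $1-q_{k-1}$. The gain comes from recording the balkers.

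**No waiting room.** For $K=1$ and joining probability $q$, we have $h_0\to\pi_0$ and $\Delta_{00}=-e^{-(\lambda_0+\mu)(s-t)}$. Formula (3) gives
$$
\frac{\sigma_2^2}{\sigma_1^2}\to1+(1-\pi_0)\Big[\frac q2+(1-q)\int_0^1\frac{r\,dr}{\pi_0+(q-\pi_0)r}\Big].
$$
When $\lambda_0=\mu$, the limits are as follows.

| Joining probability $q$ | 0.5 | 0.1 | 0.01 |
|---|---|---|---|
| $\sigma_1^2/\sigma^2_{\rm WDE}$ | 0.50 | 0.90 | 0.99 |
| $\sigma_2^2/\sigma^2_{\rm WDE}$ | 0.69 | 1.95 | 3.98 |

The second ratio grows like $\log(1/q)$ as $q\to0$. This divergence drives our last result.

## 4 Unrecorded Balking

Call an estimator *admissions-based* if it uses only the queue path and the prices of admitted customers. The WDE estimator is admissions-based, whether its window length is fixed or chosen from these data.

**Theorem 4.** *Under Assumption 2, fix a stationary environment in $\mathcal E(M_0)$, where $M_0<M$, and let $n^{-1/2}\ll\eta_T\ll n^{-1/4}$. Let $\mathcal N_T\subset\mathcal E(M)$ contain the environments in which $\Lambda(t)$ and all $\lambda_k(t,p)$ stay within $\eta_T$ of their stationary values.*

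*(a) Along every sequence in $\mathcal N_T$, $\sqrt n(\hat\tau_2-V_T'(p))/\sigma_2\Rightarrow\mathcal N(0,1)$.*

*(b) For every admissions-based estimator $\tilde\tau$ and every $w<\infty$,*
$$
\sup_{\mathcal N_T}\mathbb P\big[\sqrt n\,|\tilde\tau-V_T'(p)|>w\big]\to1 .
$$

Part (b) concerns uniform accuracy. We do not settle whether an admissions-based interval can be honest and also efficient under exact stationarity when $\sqrt T\zeta^2\to0$.

## 5 Implications for Practice

For data collection, our results favor logging every price quote, including those that are declined. These records reduce variance, allow the traffic model to be checked, and make bias correction possible.

For analysis, the appropriate estimator depends on the size of the experiment. With small perturbations, the traffic is measured much more accurately than the price effect, and a check on blinded data is enough. Larger perturbations give shorter intervals, but they make undetectable fluctuations relevant, and the correction in (2) is then needed. These conclusions are asymptotic, and we have not calibrated the test for finite samples.

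## 6 Proofs of Theorems 1–4

The propositions below are proved in Appendix A. We write
$$
\|f\|^2=\frac1T\int_0^T|f|^2,\qquad \|f\|_*^2=\frac1T\sum_{j=0}^{T-1}\sup_{[j,j+1)}|f|^2,
$$
and let $\Pi_j$ denote averaging over the cells of level $j$.

### 6.1 Proof of Theorems 1 and 2

In both theorems, the condition on $\zeta$ says that $n\rho^\nu\to0$. We first replace the fit by a deterministic profile.

**Proposition 1.** *There is a deterministic profile $\bar\theta$, constant on strata, such that*
$$
\mathbb E\|\hat\theta-\bar\theta\|_*^2\le C\rho^\nu,\qquad \|\theta-\bar\theta\|_*^2\le\frac CT\sum_g|g|\sup_{s,t\in g}|\theta(s)-\theta(t)|^2 .
$$

Put $\delta=\theta-\bar\theta$, and define the deterministic discrepancy $D$ by
$$
D^2=\sum_{j=0}^J2^{-j}\|\Pi_j\delta\|^2\quad(\nu=1),\qquad D^2=\|\Pi_J\delta\|^2\quad(\nu=2).
$$
The next two propositions show that the test measures $D$, and that $D$ controls the error of the estimator.

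**Proposition 2.** *Uniformly over $\mathcal E(M)$, we have $cD^2-O_p(\rho)\le U\le CD^2+O_p(\rho)$.*

**Proposition 3.** *Suppose that $n\rho^\nu\to0$ and $\sqrt nD^\nu\to0$. Then $\sqrt n(\hat\tau_\nu-V_T'(p))/\hat\sigma_\nu\Rightarrow\mathcal N(0,1)$. If also $\|\delta\|_*\to0$, then $\hat\sigma_\nu/\sigma_\nu\xrightarrow p1$.*

**Proposition 4.** *The fallback interval covers $V_T'(p)$ with probability tending to one, uniformly over $\mathcal E(M)$.*

To prove honesty, take any sequence of environments. After passing to a subsequence, either $\sqrt nD^\nu\to0$ or $\sqrt nD^\nu$ is bounded away from zero.

In the first case, Propositions 3 and 4 and a union bound give coverage at least $1-\alpha-o(1)$, whichever interval is reported. In the second case,
$$
D^2\ge cn^{-1/\nu}\gg(\rho n^{-1/\nu})^{1/2}\gg\rho .
$$
By Proposition 2, the fallback is reported with probability tending to one, and Proposition 4 applies.

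Along a regular sequence, Proposition 1 gives $\|\delta\|_*^2=O(\rho+\zeta^4)=O(\rho)$. Thus $D^2=O(\rho)$, and the test passes with probability tending to one. Since $nD^{2\nu}=O(n\rho^\nu)\to0$, Proposition 3 gives the remaining claims. ∎

### 6.2 Proof of Theorem 3

The idea is to add small random fluctuations both to price sensitivity and to the traffic that follows. The correlation between them moves the gradient, and it can be learned only with finite Fisher information.

**Proposition 5.** *Fix base environments in $\mathcal E(M_0)$, a constant $M>M_0$, and a small $\iota>0$. There are $c_\star>0$ and numbers $\mathcal I_T,\mathcal S_T$ within $\iota$ of $\sigma_2^2$ with the following property.*

*Let $\kappa>0$, and let $x,y\to0$ be positive sequences with $xy=\kappa T^{-1/2}$ and $x\le c_\star\zeta$. For large $T$ there are priors on $\mathcal E(M)$, indexed by $u\in[-\kappa,\kappa]$, that change the rates at price $p$ by $O(y)$, change their first price derivatives by $O(x/\zeta)$, and leave higher derivatives unchanged. Let $\mathbb Q_u$ be the resulting mixture laws of the data. Along any subsequence on which $(\mathcal I_T,\mathcal S_T)\to(\mathcal I,\mathcal S)$:*

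*(i) Under $\mathbb Q_0$, $\log(d\mathbb Q_u/d\mathbb Q_0)=uZ_T-u^2\mathcal I/2+o_p(1)$, where $Z_T\Rightarrow\mathcal N(0,\mathcal I)$.*

*(ii) For constants $\tau_T^0$ that do not depend on $u$, $\sqrt n(V_T'(p)-\tau_T^0)\to u\mathcal S$ in prior probability.*

*(iii) If $x+y=O(T^{-1/4})$, then $\mathbb Q_u$ is contiguous to the base law.*

*There are also priors that change only the first price derivatives and satisfy (i), (ii) and contiguity with $\mathcal I_T=\mathcal S_T=\sigma_1^2$. These exist for every $\kappa$, under Assumption 2 alone.*

**Proposition 6.** *Suppose that for every $\kappa$ there are priors satisfying (i) and (ii), with the same $\mathcal I,\mathcal S>0$. Suppose that under each of these priors, the event $\{V_T'(p)\in\mathcal C_T,\ \sqrt n|\mathcal C_T|\le2w\}$ has probability at least $1-\alpha-o(1)$. Then $w\ge z_{\alpha/2}\,\mathcal S/\sqrt{\mathcal I}$.*

For $\nu=1$, use the last family in Proposition 5. For $\nu=2$, pass to a subsequence on which $\zeta\ge c_1T^{-1/4}$ for some $c_1>0$, and take
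$$
x=c_\star c_1T^{-1/4},\qquad y=\frac{\kappa}{c_\star c_1}T^{-1/4}.
$$
In either case, pass to a further subsequence on which $(\sigma_\nu,\mathcal I_T,\mathcal S_T)\to(\sigma,\mathcal I,\mathcal S)$.

Honesty gives coverage under every prior. Contiguity transfers the length bound from the base law to every $\mathbb Q_u$. Proposition 6 therefore gives $w'\sigma\ge z_{\alpha/2}\mathcal S/\sqrt{\mathcal I}$ for every $w'>w$. Letting $w'\downarrow w$ and $\iota\downarrow0$ completes the proof. ∎

### 6.3 Proof of Theorem 4

On $\mathcal N_T$, Proposition 1 gives $D^2\le C\|\delta\|_*^2=O(\eta_T^2+\zeta^4)=o(n^{-1/2})$. Part (a) follows from Proposition 3.

Suppose that (b) fails. Then, along a subsequence, $\tilde\tau\pm w/\sqrt n$ has coverage at least $1-\alpha$ on $\mathcal N_T$ for some $\alpha\in(0,1)$. Note that, given the admission rates, neither the target nor the law of $\tilde\tau$ depends on $\Lambda$.

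Replace the stationary raw rate by a large constant $\Lambda^*$, keeping the admission rates. Apply Proposition 5 to this base environment, with enlarged class constants, taking
$$
y=(\eta_Tn^{-1/2})^{1/2},\qquad x=\kappa T^{-1/2}/y .
$$
Then $y=o(\eta_T)$ and $x/\zeta\to0$. For large $T$, each environment in the support of the priors becomes a member of $\mathcal N_T$ once the original raw rate is restored. The coverage bound therefore holds under the priors. Proposition 6, with $\iota\downarrow0$, gives
$$
w\ge z_{\alpha/2}\liminf_T\sigma_2(\Lambda^*).
$$

Consider the term $k=l=0$ in (3). The quantities $\pi$, $h$ and $P$ do not depend on $\Lambda^*$, and $v_0\ge\lambda_0/2$ for large $\Lambda^*$. For lags $r=s-t$ below a fixed constant, $|\Delta_{00}|\ge1/2$ and $R_{00}\le\mu r+\lambda_0/\Lambda^*$. Hence $\sigma_2^2(\Lambda^*)\ge c\log\Lambda^*$, with $c$ independent of $\Lambda^*$. Letting $\Lambda^*\to\infty$ gives a contradiction. ∎

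## Appendix A. Additional Proofs

### A.1 Notation and preliminaries

Constants $c,C>0$ depend only on $K,\mu,M,L$, and also on $\iota$ and $\kappa$ in the proof of Proposition 5. Bars mark quantities computed from $\bar\theta$. Let $N_j$ be the number of arrivals in period $j$, which is Poisson with mean at most $M$.

At queue length $k$, arrivals with mark $(\varepsilon,Y)$ have intensity
$$
\tfrac12\Lambda q_k^Y(1-q_k)^{1-Y}(1+\varepsilon\zeta\xi),\qquad \xi=d_k(Y-q_k)/v_k, \tag{4}
$$
with $\xi=0$ when $k=K$. The likelihood therefore factorizes, with two consequences.

- Given $\mathcal B$, the signs are independent with means $\zeta\xi_i$, where $|\xi_i|\le C$.
- Given the queue path, the balkers form a Poisson process of rate $\beta_{X_t}(t)$.

For weights $W_i$ that are functions of $\mathcal B$, define the contrast of Palm expectations
$$
m_k(t)=\mathbb E[W_i\mid t_i=t,k_i=k,Y_i=1]-\mathbb E[W_i\mid t_i=t,k_i=k,Y_i=0].
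$$
By (4),
$$
\mathbb E\sum_i\xi_iW_i=\int_0^T\sum_k\pi_kd_km_k\,dt,\qquad \mathbb E\sum_iW_i^2\ge\int_0^T\sum_k\pi_kv_km_k^2\,dt. \tag{5}
$$

### A.2 Lemmas

**Lemma 1 (Mixing).** *The following hold for every profile.*

*(a) For $0\le k,l\le K$ and $0<s-t\le1$, we have $c(s-t)^{|k-l|}\le P_{kl}(t,s)\le C(s-t)^{|k-l|}$. Also $P_{kl}(t,s)\ge c$ whenever $s-t\ge1/2$.*

*(b) If a row vector $f$ sums to zero, then $|fP(t,s)|\le Ce^{-c(s-t)}|f|$.*

*(c) If $F_j$ is a function of the data on $[j,j+\ell]$, where $\ell\ge1$, then $\operatorname{Var}\sum_jF_j\le C\ell\sum_j\mathbb EF_j^2$.*

*(d) We have $c\le h_k\le C$, $|\partial_th_k|\le C$, and $|a_{kl}|+|b_k|\le Ce^{-c(s-t)}$.*

*Proof.* For (a), moving from $k$ to $l$ requires $|k-l|$ jumps, and the direct path gives the lower bound. The Markov property extends the lower bound to longer lags. Doeblin's argument then gives (b).

For (c), let $j'\ge j+\ell$. Every state has probability at least $c$ at time $j'$, so $|\mathbb E[F_{j'}\mid X_{j'}]|\le C(\mathbb EF_{j'}^2)^{1/2}$. By (b),
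$$
|\operatorname{Cov}(F_j,F_{j'})|\le Ce^{-c(j'-j-\ell)}(\mathbb EF_j^2\,\mathbb EF_{j'}^2)^{1/2}.
$$
Bound the remaining covariances by Cauchy–Schwarz and sum.

For (d), we have $h_k(t)=1+\int_t^T\sum_l\Delta_{kl}\lambda_l\,ds$, which is bounded by (b). The backward equation
$$
-\partial_t\mathcal V_k=\lambda_kh_k\mathbf 1\{k<K\}+\mu(1-h_{k-1})\mathbf 1\{k\ge1\}
$$
bounds its derivative.

For the lower bound, run queues from $k+1$ and $k$ with common arrivals, joining uniforms and service clock. They stay ordered, so the first has at least as many departures and at least as large a final length. The expected difference in departures plus final length is $h_k(t)$. With probability at least $c$, the next unit of time contains no arrivals and at least $K$ rings of the clock, and then this difference equals one.

Finally, $R_{kl}\ge c(P_{k+1,l}+P_{kl})$, so (a) and (b) give the bounds on $a$ and $b$. ∎

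**Lemma 2 (Perturbation).** *Let $\theta,\bar\theta$ be any two profiles, with generators $Q,\bar Q$ and difference $\delta$. Then*
$$
P(t,s)-\bar P(t,s)=\int_t^sP(t,r)(Q-\bar Q)(r)\bar P(r,s)\,dr, \tag{6}
$$
$$
h_k(t)-\bar h_k(t)=\int_t^T\sum_l\Delta_{kl}(t,s)\,\bar h_l(s)\,(\lambda_l-\bar\lambda_l)(s)\,ds. \tag{7}
$$
*In the supremum norm, $\pi$ and $h$ are Lipschitz in the profile and have first-order expansions with quadratic remainders. Formula (1) holds. Moreover, for $\nu=1,2$ there is $\Gamma=O_p(1)$ such that, simultaneously for all pairs of profiles,*
$$
\frac1T\sum_i\Big(|W_i(\theta)-W_i(\bar\theta)|+|W_i(\theta)^2-W_i(\bar\theta)^2|\Big)\le\Gamma\|\delta\|_* . \tag{8}
$$

*Proof.* Differentiating $P(t,r)\bar P(r,s)$ in $r$ gives (6). Subtracting the two backward equations gives
$$
\mathcal V_k(t)-\bar{\mathcal V}_k(t)=\int_t^T\sum_lP_{kl}\,\bar h_l\,(\lambda_l-\bar\lambda_l)\,ds .
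$$
This implies (7). It also shows that $V_T'(p)$ equals $\tau$ evaluated at the rates and derivatives at price $p$.

The rows of $Q-\bar Q$ sum to zero. Thus (6) and Lemma 1(b) yield
$$
|P-\bar P|\le C\int_t^se^{-c(s-r)}|\delta(r)|\,dr,\qquad |\Delta-\bar\Delta|\le Ce^{-c(s-t)}\int_t^s|\delta|. \tag{9}
$$
The Lipschitz claims follow from (7) and (9), and substituting (9) into (6) and (7) gives the expansions. Since $\lambda_k(t)-\lambda_k(t,p)$ and $d_k(t)-\partial_p\lambda_k(t,p)$ are $O(\zeta^2)$, we obtain (1).

For (8), fix a small $c_0>0$ and put
$$
\delta_j^*=\sum_{r\ge0}e^{-c_0r}\sup_{[j+r,j+r+1)}|\delta| .
$$
Let $t\in[j,j+1)$ and $s\ge t$. Each of $|\delta(s)|$, $|h-\bar h|(s)$ and $\int_t^s|\delta|$ is at most $Ce^{c_0(s-t)}\delta_j^*$. We claim that
$$
|a-\bar a|+|b-\bar b|\le Ce^{-c(s-t)}\delta_j^* .
$$
For $s-t\ge1$, this follows from (9) and $R,\bar R\ge c$. For $s-t\le1$, insert Lemma 1(a) into (6). Since $Q-\bar Q$ is tridiagonal,
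$$
|P_{kl}-\bar P_{kl}|\le C\delta_j^*(s-t)^{|k-l|}\le C\delta_j^*P_{kl},
$$
which controls the ratio $\Delta/R$ and proves the claim.

Let $\Gamma_j=1+\sum_{r\ge0}e^{-cr}N_{j+r}$. For an arrival in period $j$, we now have $|W_i|\le C\Gamma_j$ for every profile, and $|W_i(\theta)-W_i(\bar\theta)|\le C\Gamma_j\delta_j^*$. Also $\sum_j(\delta_j^*)^2\le CT\|\delta\|_*^2$. Cauchy–Schwarz gives (8) with $\Gamma=C(T^{-1}\sum_jN_j^2\Gamma_j^4)^{1/2}$. ∎

Define the bilinear form
$$
\langle(a,b),(\tilde a,\tilde b)\rangle=\frac1T\int_0^T\sum_k\pi_k(t)v_k(t)\int_t^T\Big[\sum_lR_{kl}v_l(s)a_{kl}\tilde a_{kl}+\Lambda(s)b_k\tilde b_k\Big]ds\,dt,
$$
so that $\sigma_2^2=\sigma_1^2+\langle(a,b),(a,b)\rangle$.

**Lemma 3 (Moments).** *For weights computed from any deterministic profile, $\sum_i\xi_iW_i$ and $\sum_iW_i^2$ have variance at most $CT$. If $\tilde W_i$ is defined by (2) at the true profile, with bounded deterministic kernels $(\tilde a,\tilde b)$ in place of $(a,b)$, then*
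$$
\frac1T\,\mathbb E\sum_i\tilde W_i^2=\sigma_1^2+\langle(\tilde a,\tilde b),(\tilde a,\tilde b)\rangle .
$$

*Proof.* For an arrival in period $j$, write $W_i=\sum_{r\ge0}W_{i,r}$, where $W_{i,r}$ collects the terms from period $j+r$. Then $|W_{i,r}|\le Ce^{-cr}(1+N_{j+r})$. Apply Lemma 1(c) for each $r$, or for each pair $(r,r')$, and sum the standard deviations.

For the identity, condition on $(t_i,k_i,Y_i)$. The correction in (2) is a martingale with predictable variation
$$
\int_{t_i}^T\big(v_{X_s}\tilde a_{k_iX_s}^2+\Lambda\tilde b_{k_i}^2\big)ds,\qquad v_K=0 .
$$
The outcomes $Y_i=1$ and $Y_i=0$ contribute with weights $\Lambda q_k(1-q_k)^2=v_k(1-q_k)$ and $\Lambda(1-q_k)q_k^2=v_kq_k$. They start the queue at $k+1$ and $k$ respectively, which produces the mixture $R_{kl}$. ∎

**Lemma 4 (Bias).** *Let $\bar\theta$ and $D$ be as in Section 6.1. The contrasts of the weights $W_i^{(\nu)}(\bar\theta)$ satisfy*
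$$
\frac1T\int_0^T\sum_k|m_k-h_k|\,dt\le C(D^\nu+T^{-1/3}).
$$

*Proof.* Call a kernel $f_t(s)$, $s>t$, *smooth* if within each period it is absolutely continuous in $s$, with $|f_t|+|\partial_sf_t|\le Ce^{-c(s-t)}$. If $\phi$ has mean zero on every cell of level $j$, then a smooth kernel satisfies
$$
\frac1T\int_0^T\Big|\int_t^Tf_t(s)\phi(s)\,ds\Big|dt\le C2^{-j}\|\phi\|. \tag{10}
$$
Indeed, on each full cell we may subtract a value of $f_t$, which gains a factor $2^{-j}$. The cell $I$ containing $t$ contributes at most $C\int_I|\phi|$, and integrating over $t\in I$ supplies the same factor.

*Case $\nu=1$.* Here $m_k=\bar h_k$, and the kernel in (7) is smooth. Decompose
$$
\delta=\Pi_0\delta+\sum_{j<J}(\Pi_{j+1}-\Pi_j)\delta+(\delta-\Pi_J\delta).
$$
Bound the first term directly and apply (10) to the others. This gives $C\sum_{j\le J}2^{-j}\|\Pi_j\delta\|+C2^{-J}$, which is at most $C(D+T^{-1/3})$ by Cauchy–Schwarz.

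*Case $\nu=2$.* Put $R^\dagger_{kl}=(1-\bar q_k(t))P_{k+1,l}+\bar q_k(t)P_{kl}$. Taking expectations in (2),
$$
m_k=\bar h_k+\int_t^T\Big[\sum_lR^\dagger_{kl}\bar a_{kl}(\lambda_l-\bar q_l\Lambda)+\bar b_k(\Lambda-\bar\Lambda)\Big]ds .
$$
Since $\bar R_{kl}\bar a_{kl}=\bar\Delta_{kl}\bar h_l$, subtracting (7) cancels the first-order terms:
$$
m_k-h_k=\int_t^T\sum_l\Big[(R^\dagger_{kl}-\bar R_{kl})\bar a_{kl}(\lambda_l-\bar q_l\Lambda)-(\Delta_{kl}-\bar\Delta_{kl})\bar h_l(\lambda_l-\bar\lambda_l)\Big]ds .
$$
Because $\lambda_l-\bar q_l\Lambda=(\lambda_l-\bar\lambda_l)-\bar q_l(\Lambda-\bar\Lambda)$, the right side has the form $\int_t^Tf_t(s)\cdot\delta(s)\,ds$.

This kernel is smooth. For $s-t\ge1$, this follows from Lemma 1 and the forward equation, since $\bar q$ is constant on periods. For $s-t\le1$, the same facts give $|\partial_s\bar P_{kl}|\le C\bar P_{kl}/(s-t)$, and hence $|\partial_s\bar a|\le C/(s-t)$. This is offset by $|R^\dagger-\bar R|\le C(s-t)$. By (10), we may therefore replace the explicit factor $\delta(s)$ by $\Pi_J\delta(s)$, at a cost of $C2^{-J}$.

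Next, split $\delta=\Pi_J\delta+(\delta-\Pi_J\delta)$ in (6). The coefficient of $\delta(r)$ and its $r$-derivative are bounded by $C$. After differencing rows to form $\Delta-\bar\Delta$, they are bounded by $Ce^{-c(s-t)}$. Cancellation on full cells, as above, yields
$$
|f_t(s)|\le Ce^{-c(s-t)}\Big[2^{-J}(1+s-t)+\int_t^s|\Pi_J\delta|\Big].
$$
Multiplying by $|\Pi_J\delta(s)|$, integrating in $s$ and averaging in $t$ gives at most $C(2^{-J}+\|\Pi_J\delta\|^2)$. ∎

### A.3 Proofs of Propositions

#### A.3.1 Proof of Proposition 1

Define $\bar\theta$ in the same way as $\hat\theta$, but with every count and occupation time replaced by its expectation. By Lemma 1, on stratum $g$ these variables have variance at most $C|g|$, and the expected occupation times are at least $c|g|$.

With probability at least $1-C/|g|$, all occupation times exceed half their means. On this event, each ratio differs from its deterministic counterpart by at most $C/|g|$ times the deviations of its numerator and denominator. Since $\Theta$ is bounded and projection is nonexpansive, $\mathbb E|\hat\theta_g-\bar\theta_g|^2\le C/|g|$. There are at most $C/\rho$ strata, and $1/(T\rho)=\rho^\nu$. This proves the first bound.

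Before projection, each coordinate of $\bar\theta_g$ is a weighted average over $g$ of the same coordinate of $\theta$. Since $\theta(t)\in\Theta$, nonexpansiveness gives the second bound. ∎

#### A.3.2 Proof of Proposition 2

Given the queue path, on $\{E_{Ik}=1\}$ the count $N_I$ is Poisson with mean $\int_I\beta_k$. Therefore
$$
\bar U_j:=\mathbb EU_j(\bar\theta)=\frac1T\sum_I\sum_{k=0}^K\mathbb E[E_{Ik}]\,|I|\,(\Pi_j\beta_k-\bar\beta_k)^2 .
$$
Outside the first period, $\mathbb EE_{Ik}\ge c$. The map $\theta\mapsto(\beta_0,\dots,\beta_K)$ is a linear isomorphism, so
$$
c\|\Pi_j\delta\|^2-C/T\le\bar U_j\le C\|\Pi_j\delta\|^2 .
$$
Given the path, the contributions of different cells to $TU_j(\bar\theta)$ are independent, each with mean $O(|I|)$ and variance $O(1)$. The contribution of one period thus has second moment $O(2^j)$. Lemma 1(c) gives $\operatorname{Var}U_j(\bar\theta)\le C2^j/T$.

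It remains to account for the fit. On stratum $g$, put
$$
x_{gk}=\hat\beta_k-\bar\beta_k,\qquad Z_{gk}=\sum_{I\subset g}E_{Ik}(N_I-|I|\bar\beta_k).
$$
Expanding the square,
$$
|U_j(\hat\theta)-U_j(\bar\theta)|\le\frac1T\sum_{g,k}\big(2|x_{gk}Z_{gk}|+|g|x_{gk}^2\big)\le\frac1T\sum_{g,k}\Big(5|g|x_{gk}^2+\frac{Z_{gk}^2}{4|g|}\Big).
$$
We have $\operatorname{Var}Z_{gk}\le C|g|$ by Lemma 1(c), and $T^{-1}\sum_{g,k}(\mathbb EZ_{gk})^2/|g|\le\bar U_j$ by Cauchy–Schwarz. Together with Proposition 1, this gives
$$
|U_j(\hat\theta)-\bar U_j|\le\tfrac12\bar U_j+\operatorname{err}_j,\qquad \mathbb E\operatorname{err}_j\le C(2^{j/2}T^{-1/2}+\rho^\nu).
$$
For $\nu=1$, $\sum_j2^{-j}\mathbb E\operatorname{err}_j=O(T^{-1/2})$. For $\nu=2$, $\mathbb E\operatorname{err}_J=O(T^{-1/3})$. In each case this is $O(\rho)$. ∎

#### A.3.3 Proof of Proposition 3

Let $H(\vartheta)=T^{-1}\sum_i\xi_iW_i(\vartheta)$. The fit uses only blinded data, so $\mathbb E[\hat\tau_\nu\mid\mathcal B]=H(\hat\theta)$. By (8) and Proposition 1, $H(\hat\theta)=H(\bar\theta)+O_p(\rho^{\nu/2})$. Lemma 3, (5), Lemma 4 and (1) then give
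$$
H(\hat\theta)-V_T'(p)=O_p\big(\rho^{\nu/2}+T^{-1/2}+D^\nu+T^{-1/3}+\zeta^2\big)=o_p(n^{-1/2}).
$$
Similarly, $\hat\sigma_\nu^2=T^{-1}\mathbb E\sum_iW_i(\bar\theta)^2+o_p(1)$. This expectation is bounded away from zero by (5), Lemma 4 and $h_k\ge c$.

Given $\mathcal B$,
$$
\sqrt n\,(\hat\tau_\nu-H(\hat\theta))=T^{-1/2}\sum_i(\varepsilon_i-\zeta\xi_i)W_i(\hat\theta)
$$
is a sum of independent centered terms with variance $\hat\sigma_\nu^2(1+O(\zeta^2))$. Lyapunov's condition holds in probability, since
$$
T^{-2}\sum_iW_i(\hat\theta)^4\le CT^{-2}\sum_jN_j\Gamma_j^4=O_p(1/T).
$$
This proves asymptotic normality. If $\|\delta\|_*\to0$, then (8) and Lemma 3 give $\hat\sigma_\nu^2=T^{-1}\sum_iW_i(\theta)^2+o_p(1)=\sigma_\nu^2+o_p(1)$. ∎

#### A.3.4 Proof of Proposition 4

Put $\ell=\log^2T$. The contrast of $W_i^{(0)}$ is
$$
1+\int_t^{(t+\ell)\wedge T}\sum_l\Delta_{kl}\lambda_l\,ds=h_k+O(e^{-c\ell}).
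$$
By (5) and (1), the bias of $\hat\tau_0$ is $o(n^{-1/2})$. Its conditional variance given $\mathcal B$ has expectation $O(\ell^2/n)$. By Lemma 1(c), its conditional mean has variance $O(\ell^3/T)=o(1/n)$. Chebyshev's inequality completes the proof. ∎

#### A.3.5 Proof of Proposition 5

All unperturbed quantities refer to the base environment.

*Finite-rank kernels.* Divide time into blocks of a fixed integer length $\ell$, the last possibly shorter. Given $0<\iota_2<\iota_1/2$, partition each block into boundedly many measurable sets $I$ on which $t$ and $q(t)$ vary by at most $\iota_2$. Choose $t_I\in I$. For $t\in I$, set
$$
(\tilde a,\tilde b)(t,s)=(a,b)(t_I,s)\,\mathbf 1\{s\text{ is in the same block and }s\ge t_I+\iota_1\}.
$$
These kernels vanish for $s\le t$.

In the norm given by $\langle\cdot,\cdot\rangle$, the squared distance from $(\tilde a,\tilde b)$ to $(a,b)$ has three parts.

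- Pairs $(t,s)$ in different blocks contribute $O(1/\ell)$.
- Lags below $2\iota_1$ contribute $O(\iota_1)$.
- The remaining pairs contribute at most $C(\iota_1)\ell\iota_2^2$, since there $R$ is bounded below and $P$ is Lipschitz in $t$.

Choosing $\ell,\iota_1,\iota_2$ in this order, independently of $T$, we can make both
$$
\mathcal I_T=\sigma_1^2+\langle(\tilde a,\tilde b),(\tilde a,\tilde b)\rangle,\qquad \mathcal S_T=\sigma_1^2+\langle(a,b),(\tilde a,\tilde b)\rangle
$$
lie within $\iota$ of $\sigma_2^2$.

*The priors.* Draw independent uniform signs $\omega_{Ik}$, and put $\omega_k(t)=\omega_{Ik}$ for $t\in I$. Define the bounded functions
$$
A_l(s)=\sum_{I,k}\omega_{Ik}\tilde a_{kl}(t_I,s),\qquad B(s)=\sum_{I,k}\omega_{Ik}\tilde b_k(t_I,s).
$$
Then
$$
\mathbb E[\omega_k(t)A_l(s)]=\tilde a_{kl}(t,s),\qquad \mathbb E[\omega_k(t)B(s)]=\tilde b_k(t,s). \tag{11}
$$
For each block, draw a further independent sign $\chi$ with mean $u/\kappa$. On that block, add $\chi y\Lambda B$ to $\Lambda(t)$, and add
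$$
\chi y\,(v_kA_k+\lambda_kB)+\frac{p'-p}\zeta\,v_k\,(x\omega_k+\chi xy\,h_k)
$$
to $\lambda_k(t,p')$. The result lies in $\mathcal E(M)$ if $c_\star$ is small and $T$ is large.

*The likelihood.* By (4), the likelihood ratio of one block relative to the base law is $\mathcal L(x,\chi y)$, where
$$
\mathcal L(x,y)=e^{-y\int\Lambda B}\prod_i\Big(1+\frac{\varepsilon_i(Y_i-q)(x\omega+xyh)+y\{(Y_i-q)A+B\}}{1+\varepsilon_i\zeta\xi_i}\Big).
$$
The integral and product run over the block, and the functions in the product are evaluated at $(k_i,t_i)$. Put
$$
F=\mathbb E_\omega\mathcal L,\qquad F_\pm=\tfrac12\{F(x,y)\pm F(x,-y)\}.
$$
The latent signs are independent across blocks. Hence the density of $\mathbb Q_u$ relative to the base law is $\prod_{\rm blocks}(F_++uF_-/\kappa)$, and each factor is a conditional density given the past.

Let $N$ be the number of arrivals in the block. Its exponential moments are uniformly bounded under all the laws considered. The derivatives of $F$ up to order three are bounded by $C^{N+1}$, and $F\ge C^{-(N+1)}$ for small $x,y$. Also $F(0,0)=1$, and the symmetry $\omega\mapsto-\omega$ gives $F(-x,-y)=F(x,y)$. Consequently,
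$$
F(x,\pm y)=1+O\big((x^2+y^2)C^{N+1}\big), \tag{12}
$$
$$
F_-=\frac14\int_{-x}^x\!\int_{-y}^y\partial_1\partial_2F=xy\big\{G+O\big((x+y+\zeta)C^{N+1}\big)\big\}. \tag{13}
$$
Here $G$ is $\partial_1\partial_2F(0,0)$ with the denominators $1+\varepsilon_i\zeta\xi_i$ replaced by one. Differentiating and using (11) gives
$$
G=\sum_{i\in\text{block}}\varepsilon_i\tilde W_i,
$$
with $\tilde W_i$ as in Lemma 3.

*Proof of (iii).* By (12), each factor of the density has conditional second moment at most $1+C(x^2+y^2)^2$ under the base law. The density thus has second moment at most $\exp\{CT(x^2+y^2)^2\}=O(1)$. This implies contiguity.

*Proof of (i).* With $G^*=F_-/(xyF_+)$,
$$
\frac{d\mathbb Q_u}{d\mathbb Q_0}=\prod_{\rm blocks}\big(1+uT^{-1/2}G^*\big).
$$
Under $\mathbb Q_0$, the variables $G^*$ are martingale differences with bounded fourth moments. By (12) and (13), $T^{-1}\sum|G^{*2}-G^2|\to0$ in mean.

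Given the latent signs, Lemma 1(c) shows that $T^{-1}\sum G^2$ has variance $O(1/T)$. To find its mean, compare with the system that has profile $\theta$ and $d=0$. The intensities of the two systems differ uniformly by $o(1)$. By Lemma 2, so do their state distributions, and hence the laws of each block differ by $o(1)$ in total variation. In the comparison system the signs are fair and independent given $\mathcal B$, so Lemma 3 gives $T^{-1}\sum\mathbb EG^2=\mathcal I_T$. Since $G$ has bounded fourth moments in both systems, we conclude that $T^{-1}\sum G^{*2}\xrightarrow p\mathcal I$.

We use the following form of the theorem of McLeish (1974). If the largest term of a martingale difference array tends to zero in $L^2$, and its sum of squares tends in probability to a constant $\mathcal I$, then its sum converges in law to $\mathcal N(0,\mathcal I)$. This applies to $Z_T=T^{-1/2}\sum G^*$. Expanding the logarithm of the product gives (i).

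*Proof of (ii).* Write the perturbed parameters as $(\theta+\dot\theta,d+\dot d)$, where $\dot d_k=v_k(x\omega_k+\chi xyh_k)/\zeta$. By linearity,
$$
\tau(\theta+\dot\theta,d+\dot d)=\tau(\theta+\dot\theta,d)+\tau(\theta+\dot\theta,\dot d).
$$
The perturbation $\dot\theta$ depends only on the products $\chi\omega_{Ik}$, whose joint law does not depend on $u$. Let $\tau_T^0$ be the mean of the first term.

In the second term, expand $\pi_kh_k$ to first order in $\dot\theta$, with remainder $O(y^2)$. The first-order change in $\pi_k(t)$ involves only times before $t$, so by (11) it is uncorrelated with $\omega_k(t)$. The first-order change in $h_k(t)$ is given by (7). The mean of the second term is therefore
$$
\frac{u\,xy}{\kappa\,\zeta}\cdot\frac1T\int_0^T\sum_k\pi_kv_k\Big[h_k^2+\int_t^T\sum_l\Delta_{kl}h_l\,(v_l\tilde a_{kl}+\lambda_l\tilde b_k)\,ds\Big]dt+O\Big(\frac{xy^2}\zeta\Big).
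$$
Since $\Delta_{kl}h_l=R_{kl}a_{kl}$ and $\sum_l\Delta_{kl}h_l\lambda_l=\Lambda b_k$, this equals $n^{-1/2}(u\mathcal S_T+o(1))$.

By (7) and (9), changing the latent signs of one block changes $\tau$ by $O(1/T)$. The Efron–Stein inequality bounds the prior variance of $\tau$ by $O(1/T)=o(1/n)$. Together with (1), this proves (ii).

*The last family.* Repeat the argument with $\omega=A=B=0$, $\tilde a=\tilde b=0$ and $x=y=\sqrt\kappa\,T^{-1/4}$. Only the first price derivatives change, and they change by $O(n^{-1/2})$. The restriction $x\le c_\star\zeta$ is therefore unnecessary, and $\mathcal I_T=\mathcal S_T=\sigma_1^2$. ∎

#### A.3.6 Proof of Proposition 6

Fix $w'>w$ and an integer $N\ge1$. Put $u_j=2jw'/\mathcal S$ for $0\le j\le N$, and take $\kappa=u_N$. Let $E_j$ be the event that the midpoint of $\mathcal C_T$ is at distance less than $w'/\sqrt n$ from $\tau_T^0+u_j\mathcal S/\sqrt n$.

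These events are disjoint. By (ii) and the hypothesis, $\mathbb Q_{u_j}(E_j)\ge1-\alpha-o(1)$. Hence
$$
(N+1)(1-\alpha)-o(1)\le\sum_j\mathbb Q_{u_j}(E_j)\le\mathbb E_{\mathbb Q_0}\max_j\frac{d\mathbb Q_{u_j}}{d\mathbb Q_0}.
$$
By (i), the likelihood ratios converge jointly in law to those of a Gaussian shift. They and their limits have mean one, so they are uniformly integrable. Writing $\varphi$ and $\Phi$ for the standard normal density and distribution function, the right side tends to
$$
\int\max_j\varphi\big(z-u_j\sqrt{\mathcal I}\big)\,dz=1+N\big\{2\Phi\big(w'\sqrt{\mathcal I}/\mathcal S\big)-1\big\}.
$$
Dividing by $N$ and letting $N\to\infty$ gives $w'\sqrt{\mathcal I}/\mathcal S\ge z_{\alpha/2}$. Finally, let $w'\downarrow w$. ∎
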